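# Split-ECBS: Completeness and Cost Guarantees for Windowed Multi-Agent Path Finding from a Single Global Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed Multi-Agent Path Finding (MAPF) moves agents to their goals while resolving collisions only $W$ timesteps ahead. Dynamic Agent Grouping ECBS (DAG-ECBS; Zhang et al. 2025) learns $w$-admissible heuristics for groups of agents. However, it needs a separate suboptimality bound for every group and gives no bound on the executed cost. We remove both limitations on finite undirected graphs.

We show that one ECBS tree over all agents, with DAG-ECBS's high-level test applied only to the total, splits into lower bounds for the individual groups. A planning loop that learns these bounds and retains its last plan is complete and detects unsolvable instances. On solvable instances its executed cost is at most $w\cdot\mathrm{OPT}+2wkW\,M(M+1)$, where $M$ counts the group configurations it stores and $k$ is the size of the largest. For fixed $k$, the overhead is polynomial in the number of agents and the map size.

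A second loop is complete for any windowed solver whose objective, for every penalty table, is at most a known nondecreasing function of the sum of its groups' optima. We also give a solvable five-agent instance on which the original DAG-ECBS loop deadlocks for $W=2$ and $1\le w<10/9$.

## 1 Introduction

Robots that share a workspace must reach their destinations without colliding, and Multi-Agent Path Finding (MAPF) is the standard model of this task. When there is no time to compute entire paths, planners resolve collisions for the next $W$ timesteps, move, and plan again. These windowed planners can deadlock or livelock.

The Windowed Complete MAPF (WinC-MAPF) framework addresses this by raising the heuristic values of groups of interacting agents (Veerapaneni et al. 2024). It assumes an optimal windowed solver, or Action Generator (AG), and its authors ask whether bounded or arbitrarily suboptimal AGs can be used. DAG-ECBS (Zhang et al. 2025) gives a partial answer: its main theorem keeps the heuristics $w$-admissible when *each group's* plan meets its own bound. Its authors report that they could not prove completeness from a single bound over all agents. Neither paper bounds the executed cost.

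Our main contribution is to obtain both completeness and a cost bound from a single global bound.

1. **Split-ECBS (Theorem 1).** We extract a lower bound for each group from one global constraint tree and learn from these bounds. The heuristic guarantee of DAG-ECBS then holds with no per-group condition on the plan. The executed cost is at most $w\cdot\mathrm{OPT}+2wkW\,M(M+1)$ when the run stores $M$ group configurations of at most $k$ agents.
2. **Black-box solvers (Theorem 2).** A different update is complete for every AG with a known finite global guarantee in the sense of Definition 2. This includes ECBS with its ordinary focal tests. The bound on the number of windows does not depend on how weak the guarantee is.
3. **Counterexamples (Propositions 1 and 2).** The original loop can deadlock when it executes one step of a longer window, even with an optimal AG. The original update can also livelock under a worst-case AG with a global factor $w>1$.

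The quantities $M$ and $k$ depend on the run, and $M$ can be exponential when groups are large. Our bounds concern executed cost and AG calls; a single call may still take exponential time. The paper is theoretical and reports no experiments.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $N$ agents on a finite undirected graph with vertex set $V$. They have distinct starts and distinct goals, and each can reach its goal when alone. In a timestep, every agent waits or crosses an edge. Two agents may not share a vertex or swap along an edge. As in Zhang et al. (2025), each action costs 1, except that waiting at one's own goal is free.

A *pattern* $x$ (a group configuration) places a nonempty set of $|x|$ agents on distinct vertices, each in the component of its goal. A *configuration* $C$ is a pattern of all agents. We write $x\subseteq y$ if $x$ is a restriction of $y$, and $y_G$ for the restriction of $y$ to a group $G$.

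Let $d_i(v)$ be the distance from $v$ to the goal of agent $i$, and let $h^{BD}(x)=\sum_i d_i(x_i)$. Let $h^*(x)$ be the optimal cost of bringing the agents of $x$ to their goals with all other agents removed, or $\infty$ if this is impossible. Thus $h^{BD}(C^{\rm start})\le \mathrm{OPT}:=h^*(C^{\rm start})$.

A *window* $\sigma$ from $x$ is a collision-free $W$-step plan for the agents of $x$ alone. It has cost $c(\sigma)$ and ends at $\sigma^W$. Waiting for $W$ steps is a window. Restricting a window to fewer agents, or reversing it in time, gives a window.

### 2.2 Related MAPF Works

Our solver is based on Conflict-Based Search (Sharon et al. 2015) and its focal variant ECBS (Barer et al. 2014). Both branch on conflicts in a Constraint Tree (CT).

**Grouping Agents:** Independence Detection (Standley 2010) and DAG-ECBS plan groups separately and merge those that conflict. We search once and read the groups off the finished tree.

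**Windowed MAPF:** Classical windowed methods are incomplete (Silver 2005; Li et al. 2020). Real-Time LaCAM (Liang et al. 2025) is complete under a fixed planning time per step, which we do not offer. Its guarantee comes from exhausting the joint configuration space. Li, Zhang, and Zardini (2026) obtain completeness by keeping a fallback plan and a cost budget, much as in suboptimal model predictive control (Scokaert, Mayne, and Rawlings 1999). Their fallback is a full solution supplied by a complete backup solver. We also keep a plan and a budget, but our plan never exceeds $W$ steps.

### 2.3 Related Single Agent Works

Learning heuristic values during execution goes back to LRTA* (Korf 1990). Charging travel to heuristic increases gives bounds quadratic in the number of states (Ishida and Korf 1991), but MAPF has up to $|V|^N$ states. We adapt this accounting to overlapping patterns. Shimbo and Ishida (2003) study repeated trials with weighted heuristics. Wild Thomas and Ruml (2026) study how completeness depends on learning and on commitment to actions.

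We also adapt ideas from other areas. Our splitting step is a numerical analogue of interpolation for branch-and-bound trees (Gläser and Pfetsch 2023). Our gap test resembles the gap rule for maximum flow (Cherkassky and Goldberg 1997) and the termination test of property directed reachability (Bradley 2011; Suda 2014). The levels in Section 4 resemble the layers of the latter method.

### 2.4 Windowed Complete MAPF

**Heuristic Update:** At configuration $C$, the AG returns a window $\pi$ and a partition of the agents into groups. For each group $G$, WinC-MAPF sets
$$h(C_G)\gets\max\{h(C_G),\;c(\pi_G)+h(\pi_G^W)\}.\tag{1}$$
DAG-ECBS starts from $h=w\cdot h^{BD}$ and also updates the configurations at times $1,\dots,W-1$. It executes the first step of $\pi$ and discards the rest. Its main theorem states that $h(x)\le w\cdot h^*(x)$ throughout.

**Heuristic Penalties:** We keep learned values in a table of integer penalties $p(x)\ge0$, and call $x$ *stored* if $p(x)>0$. A *packing* of $y$ is a set of stored patterns contained in $y$ that share no agents. Let $\bar P(y)$ be the largest total penalty of a packing.

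Our algorithms only compute the *greedy* value $P(y)$. This scans the stored patterns in $y$ by decreasing penalty, with ties broken by a fixed order, and keeps each one that shares no agent with those already kept. We define
$$g(y)=h^{BD}(y)+P(y),\qquad f(\sigma)=c(\sigma)+g(\sigma^W),\qquad \bar f(\sigma)=c(\sigma)+h^{BD}(\sigma^W)+\bar P(\sigma^W).$$

**Focal Test:** For a plan $\tau$ of any length that ends at $y$, let
$$F(\tau)=c(\tau)/w+g(y).$$
The heuristic of DAG-ECBS corresponds to $h=w\cdot g$, so its $w$-admissibility reads $g\le h^*$. In these units, its high-level focal test requires $F(\pi_G)$ to be at most the lower bound of $G$'s own CT, for every group $G$.

## 3 Split-ECBS

We first describe two obstacles in the existing framework. We then give an AG and a planning loop that avoid them. All formal proofs are in Appendix B.

**Issue with Executing One Step:** Bounded heuristics imply completeness only if every executed cycle forces some heuristic value to grow. This can fail, because a plan may postpone its useful move to a step that is never executed.

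**Proposition 1.** *There is a solvable grid instance with five agents on which DAG-ECBS, with $W=2$ and $1\le w<10/9$, never moves any agent, however ties are broken.*

The same instance defeats WinC-MAPF with an optimal AG when $W=2$ and one step is executed. It does not contradict the $w$-admissibility theorem, and it does not concern $W=1$.

**Issue with a Global Bound:** Eq. 1 learns the value of the returned plan. Under a global bound, a bad plan for one group inflates its heuristic, which in turn permits worse plans for other groups.

**Proposition 2.** *Let $W=1$ and $w>1$, and apply Eq. 1 starting from $h=h^{BD}$. There is a solvable instance of non-interacting agents, and an AG that returns singleton groups and always has total $c+h$ within a factor $w$ of the minimum, for which the goal is never reached.*

Our remedy is to learn from lower bounds and to use the plan only for moving.

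**Definition 1 (Report).** A *report* at $C$ consists of a window $\pi$ from $C$, a partition of the agents into groups, and an integer $\ell_G$ for each group, such that:

- **(R1)** every stored pattern contained in $C$ or in $\pi^W$ has all its agents in one group;
- **(R2)** $\ell_G\le\bar f(\sigma)$ for every group $G$ and every window $\sigma$ from $C_G$.

The report is *certified* if also

- **(R3)** $F(\pi)\le\sum_G\ell_G$.

Per-group tests $F(\pi_G)\le \ell_G$, as in DAG-ECBS, imply (R3) by summation. Condition (R3) lets individual groups fail their tests.

### 3.1 The Split-ECBS Search

Split-ECBS builds one CT over all agents. A node $n$ holds constraints, one $W$-step path $\pi_i$ per agent, and a set $Q(n)$ of *pinned* stored patterns. The root has no constraints and no pinned patterns.

**Low-Level Search:** We use the low-level search of DAG-ECBS. It returns a path $\pi_i$ satisfying agent $i$'s constraints and an integer $b_i(n)$ such that
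$$c(\pi_i)/w+d_i(\pi_i^W)\;\le\; b_i(n)\;\le\;\min_{\sigma_i}\,[\,c(\sigma_i)+d_i(\sigma_i^W)\,],\tag{2}$$
where $\sigma_i$ ranges over the paths satisfying those constraints. An exact search also meets Eq. 2. If no path exists, then $b_i(n)=\infty$ and $n$ remains in the tree as a dead leaf. All other leaves are *open*.

**High-Level Search:** Let $P(Q)$ be the greedy value computed from the patterns in $Q$, and put
$$LB(n)=\sum_i b_i(n)+P(Q(n)),\qquad F(n)=\sum_i\big[c(\pi_i)/w+d_i(\pi_i^W)\big]+P(Q(n)).$$
The search selects any open node with $F(n)\le\min_{n'\text{ open}}LB(n')$ and proceeds as follows.

1. If two paths collide, create the usual two children, each forbidding the collision to one of the two agents.
2. Otherwise, if $\pi^W$ contains a stored pattern $x\notin Q(n)$, branch on this heuristic conflict as in WinC-MAPF. For each agent $i$ of $x$, one child forbids $i$ to be at $x_i$ at time $W$. One further child requires all agents of $x$ to end at $x$, and pins $x$.
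3. Otherwise, return $\pi$.

### 3.2 Splitting the Constraint Tree

The groups form the finest partition that keeps together the agents of every conflict branched on anywhere in the tree, and the agents of every stored pattern in $C$. Each internal node therefore branches within exactly one group.

Let $Q_G(n)$ be the pinned patterns inside $G$. We evaluate the tree once per group:
$$\ell_G(n)=\begin{cases}\sum_{i\in G}b_i(n)+P(Q_G(n))&\text{if $n$ is a leaf},\\[2pt] \min_{n'\text{ child of }n}\ell_G(n')&\text{if $n$ branches within $G$},\\[2pt] \max_{n'\text{ child of }n}\ell_G(n')&\text{if $n$ branches within another group}.\end{cases}\tag{3}$$
We report $\ell_G=\ell_G(\text{root})$. The maximum is valid because a branch within another group adds no constraint on $G$. A bound proved for $G$ in any one child therefore also holds at the parent.

**Lemma 1 (Splitting).** *For any finite CT built with these branching rules, in any order of expansion, the $\ell_G$ are integers that satisfy (R2), and*
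$$\sum_G\ell_G\;\ge\;\min_{n\text{ open}}LB(n).$$
*Moreover, Split-ECBS always terminates with a certified report.*

### 3.3 Split-ECBS within WinC-MAPF

Algorithm 1 replans at every timestep. It retains the unexecuted part $\tau$ of the last adopted plan and a budget $\Phi$. Moving spends budget and learning adds to it. A new plan replaces $\tau$ only if the budget covers it.

The algorithm uses one further test. A finite list of positive numbers *has a $\gamma$-gap* if, after adding 0 and sorting, two consecutive entries differ by more than $\gamma$.

```
Algorithm 1: Budgeted WinC-MAPF  (the table p is initially zero)
 1  C ← start;  τ ← the plan of length 0 at C;  Φ ← g(C)
 2  while C ≠ goal:
 3      get a report (π, groups, ℓ) at C, certified if τ has length 0
 4      δ_G ← max(0, ℓ_G − g(C_G)) for each group;  δ ← Σ_G δ_G
 5      if F(π) ≤ Φ + δ:
 6          for each G with δ_G > 0:  p(C_G) ← ℓ_G − h^BD(C_G)
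 7          τ ← π;  Φ ← Φ + 2δ
 8          if the values p(x)/|x| of the stored x have a 2W-gap:
                return UNSOLVABLE
 9      execute the first step of τ, remove it from τ, and update C
10      Φ ← Φ − (cost of that step)/w
```

**Theorem 1.** *Let $W\ge1$ and $w\ge1$. Run Algorithm 1 with Split-ECBS, or with any AG that meets line 3. Let $\Lambda=\sum_xp(x)$, and suppose the final table stores $M$ patterns of at most $k$ agents each.*

*(a) At all times, $g(x)\le h^*(x)$ for every pattern $x$. Equivalently, $w\cdot g$ is $w$-admissible.*

*(b) The algorithm halts. It reaches the goal if the instance is solvable, and returns UNSOLVABLE otherwise.*

*(c) On a solvable instance, the executed cost $J$ satisfies*
$$J\le w\,h^{BD}(C^{\rm start})+2w\Lambda\qquad\text{and}\qquad\Lambda\le kW\,M(M+1).$$
*The numbers of timesteps and AG calls are at most $J$.*

*(d) Suppose the table is kept across a finite sequence of solvable instances with the same graph and goals but arbitrary starts. Then the bound on $\Lambda$ still holds, and*
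$$\sum_r\max(0,\;J_r-w\,\mathrm{OPT}_r)\le2w\Lambda.$$
*All but at most $\Lambda$ of the runs satisfy $J_r\le w\,\mathrm{OPT}_r$.*

There are at most $(N|V|)^k$ patterns of at most $k$ agents, so the overhead in (c) is polynomial for fixed $k$. Groups may change at every timestep, and only groups that receive a penalty count toward $k$.

Any collision-free window is an uncertified report, with a single group and $\ell=0$. A learned policy or another fast solver can therefore supply the proposals whenever $\tau$ is nonempty.

### 3.4 Sketch of Proof of Completeness

Admissibility follows from (R2) alone. The budget always covers the retained plan, so it stays nonnegative, and this bounds $J$ in terms of $\Lambda$.

To bound $\Lambda$, consider the penalty per agent, $p(x)/|x|$. Every window from a stored pattern ends on a pattern whose penalty per agent is at most $2W$ lower. If the sorted values had a larger gap, the patterns above it could never be escaped. On a solvable instance, the $j$-th smallest value is therefore at most $2Wj$.

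## 4 Black-Box Action Generators

Split-ECBS exposes its search tree. We now treat solvers that return no lower bounds and satisfy only a weak global guarantee.

**Definition 2 ($\varphi$-bounded AG).** Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(z)\ge z$. An AG is *$\varphi$-bounded* if, for every configuration $C$ and every penalty table, it returns a window $\pi$ from $C$ and a partition into groups with
$$f(\pi)\le\varphi\Big(\sum_G\ \min_{\sigma\text{ from }C_G}f(\sigma)\Big).$$

The case $\varphi(z)=wz$ is the global bound discussed by Zhang et al. (2025), but $\varphi(z)=2^z$ is also allowed. Some guarantee is necessary, since an unrestricted AG could always wait.

ECBS with its ordinary focal tests is an example, once it branches on heuristic conflicts and forms groups as in Section 3. It guarantees $f(\pi)\le w\min_{n\text{ open}}LB(n)$. Lemma 1 and $\bar P\le N\cdot P$ then give $\varphi(z)=wNz$.

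**Identifying a Stuck Group:** When the AG makes no progress, we need to find one group that could not have done better. We give the agents penalties on widely separated scales. Let $K=N(W+|V|)$ and define
$$B_0=0,\qquad B_i=\lfloor\varphi(K+NB_{i-1})\rfloor+1\quad(1\le i\le N).$$
These numbers increase with $i$. For $\varphi(z)=\alpha z$ we have $B_i+K\le3\alpha N(B_{i-1}+K)$, so they have polynomially many bits. The *leader* of a pattern is its smallest agent index.

**Levels:** We learn lower bounds $\mathrm{lev}(x)$ on the number of windows that $x$ needs to reach its goals. Let $\lambda(x)=\max_i\lceil d_i(x_i)/W\rceil$. Initially, $\mathrm{lev}(x)=\lambda(x)$ for single-agent patterns and $\mathrm{lev}(x)=0$ otherwise. Let $L(y)=\max_{x\subseteq y}\mathrm{lev}(x)$. A pattern is *learned* once line 7 has assigned it a level.

```
Algorithm 2: WinC-MAPF for a φ-bounded AG
 1  C ← start
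 2  while C ≠ goal:
 3      m ← L(C);  p(x) ← B_leader(x) if lev(x) ≥ m, and 0 otherwise
 4      (π, groups) ← AG(C, p)
 5      if π^W contains a pattern x with p(x) > 0:
 6          i ← the largest leader of such a pattern;  G ← the group of i
 7          lev(C_G) ← m + 1
 8          if the values lev(x) − λ(x) of the learned x have a 2-gap:
                return UNSOLVABLE
 9      execute all of π;  C ← π^W
```

**Theorem 2.** *Let $W\ge1$, let $\varphi$ be known, and let the AG be $\varphi$-bounded. Algorithm 2 halts, and it returns UNSOLVABLE exactly when the instance is unsolvable. On a solvable instance, if it learns $M$ patterns, it reaches the goal after at most*
$$\lambda(C^{\rm start})+2M(M+1)$$
*windows.*

The first term is a lower bound on the number of windows in any solution. The bound does not involve $\varphi$. As before, $M\le(N|V|)^k$ if the learned patterns have at most $k$ agents.

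## 5 Conclusion

Complete windowed MAPF does not need a suboptimality bound for every group. A single constraint tree already contains the required group bounds, and learning from them gives an executed-cost overhead at most quadratic in the number of stored patterns. For solvers that expose no tree, a known global guarantee suffices once penalties are suitably scaled.

We do not know whether the quadratic dependence on $M$ is tight. It also remains to identify map families on which $k$ is provably small, and to measure when one global tree is faster than separate trees.

## A Quick Summary

**Recommended background readings:** Barer et al. (2014) cover focal search in constraint trees. Veerapaneni et al. (2024) introduce penalties and heuristic conflicts. Zhang et al. (2025) is the closest prior work. Our proofs do not rely on the completeness results of these papers.

**Intended takeaways:** Group heuristics can be learned from lower bounds even when a group's plan is poor. Admissibility alone does not force progress, so the execution rule needs its own argument. The amount of learning can be bounded by the size of the table, without reference to the joint state space.

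## B Proofs of Completeness and Cost Bounds

We use three properties of the greedy value.

- **(G1)** $p(x)\le P(y)\le\bar P(y)$ whenever $x\subseteq y$, because the scan builds a packing and keeps a heaviest pattern first.
- **(G2)** If every stored pattern in $y$ lies within one group, then $P(y)=\sum_GP(y_G)$, because patterns in different groups never block each other. The same holds for $P(Q)$.
- **(G3)** If $y$ is stored and is strictly heavier than every other pattern in $y$, then $P(y)=p(y)$, because $y$ is kept first and blocks all the others.

### B.1 Splitting the Constraint Tree

*Proof of Lemma 1.* Say that a window from $C_G$ *obeys* $n$ if it satisfies all constraints that $n$ places on the agents of $G$.

**Validity.** Fix a window $\sigma$ from $C_G$. We show by induction from the leaves that $\ell_G(n)\le\bar f(\sigma)$ whenever $\sigma$ obeys $n$.

At a leaf, the right inequality of Eq. 2 gives $\sum_{i\in G}b_i(n)\le c(\sigma)+h^{BD}(\sigma^W)$. Every pattern of $Q_G(n)$ is contained in $\sigma^W$, so $P(Q_G(n))\le\bar P(\sigma^W)$.

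Suppose $n$ branches within $G$. For a collision, at least one of the two agents avoids it in $\sigma$. For a heuristic conflict on $x$, either $x\subseteq\sigma^W$ or some agent of $x$ ends elsewhere. So $\sigma$ obeys some child, which bounds the minimum in Eq. 3. If $n$ branches within another group, then $\sigma$ obeys every child, which bounds the maximum.

Every window obeys the root, so (R2) holds. Since waiting is a window, each $\ell_G$ is finite and hence an integer.

**Sum.** We show that $\sum_G\ell_G(n)$ is at least the smallest $LB$ of a leaf below $n$. At a leaf, equality holds by (G2).

Suppose $n$ branches within $H$, and let $n'$ be a child that minimizes $\ell_H$. Then $\ell_H(n)=\ell_H(n')$, and $\ell_G(n)\ge\ell_G(n')$ for every $G\ne H$. The claim for $n$ follows from the claim for $n'$. Dead leaves have $LB=\infty$, so at the root the minimum is over the open leaves.

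**Termination.** By the argument for validity, the window in which all agents wait satisfies the constraints of some leaf. An open node therefore always exists. Eq. 2 gives $F(n)\le LB(n)$, so an open node of least $LB$ can always be selected.

Each child adds a constraint that the current paths violate, or pins a new pattern. There are finitely many of both, so the tree is finite and the search returns some node $n$.

At that node, $Q(n)$ is exactly the set of stored patterns in $\pi^W$. Each of them was branched on, so the definition of the groups gives (R1). Finally,
$$F(\pi)=F(n)\le\min_{n'\text{ open}}LB(n')\le\sum_G\ell_G,$$
which is (R3). ∎

### B.2 The Gap Lemma

**Lemma 2.** *Let $e\ge0$ be a function on patterns that is positive on exactly $M$ patterns, none of them contained in the goal configuration. Suppose that whenever $e(x)>0$ and $\sigma$ is a window from $x$, some $z\subseteq\sigma^W$ has $e(z)\ge e(x)-\gamma$.*

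*(i) If the positive values of $e$ have no $\gamma$-gap, then $\sum_xe(x)\le\gamma M(M+1)/2$.*

*(ii) If every $x$ with $e(x)>0$ is contained in a configuration reachable from a solvable configuration, then there is no $\gamma$-gap.*

*Proof.* Sort the values as $0=e_0<e_1\le\dots\le e_M$. Without a gap, $e_j\le\gamma j$, and summing gives (i).

For (ii), suppose $e_j-e_{j-1}>\gamma$, and let $\mathcal T=\{x:e(x)\ge e_j\}$. Take a configuration containing some $x\in\mathcal T$ and any window from it. Restricting the window to the agents of $x$ shows that its end contains a pattern $z$ with $e(z)\ge e_j-\gamma>e_{j-1}$. Hence $z\in\mathcal T$.

Any solution can be padded with waits and cut into windows, and the goal contains no member of $\mathcal T$. So every configuration containing a member of $\mathcal T$ is unsolvable. Moves are reversible, so such a configuration cannot be reached from a solvable one. This contradicts the hypothesis of (ii). ∎

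### B.3 Proof of Theorem 1

Write $p'$ for the table after line 6. For an updated group, (G1) gives
$$p'(C_G)=P(C_G)+\delta_G\ge p(C_G)+\delta_G.\tag{4}$$
Thus penalties never decrease, and adopting a report raises $\Lambda$ by at least $\delta$.

**Step 1: Admissibility.** We show by induction that $h^{BD}(x)+p(x)\le h^*(x)$ for all $x$. This holds for the zero table.

Suppose it holds for the current table. A solution for $y$ restricts to a solution for each pattern of a packing and for each remaining agent, and the costs add. Therefore
$$g(y)\le h^{BD}(y)+\bar P(y)\le h^*(y)\quad\text{for every }y.\tag{5}$$
Consider an update of $C_G$. There is nothing to prove if $h^*(C_G)=\infty$. Otherwise, let $\sigma$ be the first $W$ steps of an optimal solution for $C_G$, padded with free waits if necessary. By (R2) and Eq. 5,
$$\ell_G\le\bar f(\sigma)\le c(\sigma)+h^*(\sigma^W)=h^*(C_G).$$
This completes the induction, and Eq. 5 gives (a).

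**Step 2: An update raises $F(\pi)$ by at most $\delta$.** Each updated pattern $C_G$ lies within one group. By (R1) and (G2), we have $g(\pi^W)=\sum_Gg(\pi^W_G)$ both before and after the update.

The term for $G$ can change only if $\delta_G>0$ and $\pi_G^W=C_G$. In that case, Eq. 4 and (G1) make $C_G$ strictly heavier than every other pattern it contains. By (G3), its new greedy value is $P(C_G)+\delta_G$. Summing over the groups proves the claim.

**Step 3: The budget.** We show that $F(\tau)\le\Phi$ at the start of every iteration, and that line 9 always has a step to execute. Initially $F(\tau)=g(C)=\Phi$.

If $\tau$ has length 0, the report is certified. By (R3), (R1) and (G2),
$$F(\pi)\le\sum_G\ell_G\le\sum_G\big(g(C_G)+\delta_G\big)=g(C)+\delta=F(\tau)+\delta\le\Phi+\delta.$$
The report is therefore adopted, so $\tau$ is nonempty at line 9.

For any adopted report, line 5 and Step 2 show that the updated value of $F(\pi)$ is at most $\Phi+2\delta$, which is the new budget. A rejected report changes nothing. Lines 9 and 10 lower $F(\tau)$ and $\Phi$ by the same amount. This proves the invariant.

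In particular, $\Phi\ge0$. Let $g_0$ be the initial budget, and let $\Delta\Lambda$ be the growth of $\Lambda$ during the run. By Eq. 4, the cost executed so far always satisfies
$$J\le w\,(g_0+2\Delta\Lambda).\tag{6}$$

**Step 4: Total learning.** Put $e(x)=p(x)/|x|$. By Step 1, no stored pattern is contained in the goal configuration.

Let $x$ be stored and let $\sigma$ be a window from $x$. Condition (R2) held at the last update of $x$, and $\bar P$ has not decreased since. Hence $h^{BD}(x)+p(x)\le\bar f(\sigma)$. We also have
$$c(\sigma)\le W|x|,\qquad h^{BD}(\sigma^W)\le h^{BD}(x)+W|x|,\qquad\bar P(\sigma^W)\le|x|\max_{z\subseteq\sigma^W}e(z).$$
The last inequality holds because the patterns of a packing share no agents. Combining these gives $e(x)\le2W+\max_{z\subseteq\sigma^W}e(z)$. Lemma 2 thus applies with $\gamma=2W$, and whenever there is no gap,
$$\Lambda\le k\sum_xe(x)\le kW\,M(M+1).\tag{7}$$

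**Step 5: Conclusion.** A step is executed only when the table has no gap. There are finitely many patterns, so Eqs. 6 and 7 bound $J$ by a constant. Every step from a non-goal configuration costs at least 1. The algorithm therefore halts after at most $J$ executed steps.

Every stored pattern is contained in a visited configuration. On solvable instances, Lemma 2(ii) shows that line 8 never returns, so the algorithm halts at the goal. On an unsolvable instance it can halt only at line 8. This proves (b). Part (c) follows from Eqs. 6 and 7 with $g_0=h^{BD}(C^{\rm start})$.

For (d), all of the above remains valid when the table is carried between runs. By (a), run $r$ has $g_0\le\mathrm{OPT}_r$. Eq. 6 then gives $J_r-w\,\mathrm{OPT}_r\le2w\,\Delta\Lambda_r$. The $\Delta\Lambda_r$ are nonnegative integers with sum $\Lambda$, which proves both claims. ∎

### B.4 Proof of Theorem 2

Before line 7 we have $\mathrm{lev}(C_G)\le L(C)=m$, so levels only increase. In particular $L\ge\lambda$, and $m\ge1$ whenever $C$ is not the goal.

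**Step 1: The chosen group is stuck.** We claim that at line 6, every window $\sigma$ from $C_G$ has $L(\sigma^W)\ge m$.

Suppose not. Then some window from $C_G$ incurs no penalty, so its $f$-value is at most $|G|(W+|V|)$.

Consider any other group $H$. A penalized pattern in $\pi^W_H$ has leader at most $i$, by the choice of $i$. Its leader is not $i$, because $i\in G$. Hence $f(\pi_H)\le|H|(W+|V|+B_{i-1})$.

The group optima therefore sum to at most $K+NB_{i-1}$. But (G1) gives $f(\pi)\ge B_i>\varphi(K+NB_{i-1})$, which contradicts Definition 2.

**Step 2: Invariants.** Let $D(x)$ be the least number of windows that take $x$ to its goals, possibly $\infty$. Restricting plans shows that $D(x)\le D(y)$ when $x\subseteq y$. We claim that the following hold for every pattern $x$:

- **(I1)** $\mathrm{lev}(x)\le D(x)$;
- **(I2)** $L(\sigma^W)\ge\mathrm{lev}(x)-1$ for every window $\sigma$ from $x$.

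Both hold initially, since a window changes each distance by at most $W$. Since levels only increase, it suffices to check the new entry $\mathrm{lev}(C_G)=m+1$.

Step 1 gives (I2). Together with (I1) for the old table, it also gives $D(\sigma^W)\ge m\ge1$ for every window $\sigma$ from $C_G$. The waiting window shows that $D(C_G)\ne0$. Hence $D(C_G)=1+\min_\sigma D(\sigma^W)\ge m+1$, which is (I1).

**Step 3: Counting windows.** If line 7 is not reached, then $L(\pi^W)\le m-1$.

Otherwise, take any $x\subseteq\pi^W$. Reversing $\pi$ and restricting it to the agents of $x$ gives a window from $x$ that ends inside $C$. By (I2) before the update, $\mathrm{lev}(x)\le m+1$. The update only writes the value $m+1$, so $L(\pi^W)\le m+1$ afterwards as well.

Suppose $T$ windows have been executed, $R$ of them with an update. The current level is nonnegative and at most $\lambda(C^{\rm start})+R-(T-R)$. Therefore
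$$T\le\lambda(C^{\rm start})+2R.\tag{8}$$

**Step 4: Counting updates.** Put $e(x)=\mathrm{lev}(x)-\lambda(x)$ for learned patterns, and $e(x)=0$ otherwise. Since $\lambda(C_G)\le m$ and the old level of $C_G$ is at most $m$, every update raises $e(C_G)$ by at least 1. Thus $R\le\sum_xe(x)$. By (I1), no learned pattern is contained in the goal configuration.

Let $x$ be learned and let $\sigma$ be a window from $x$. By (I2), some $z\subseteq\sigma^W$ has $\mathrm{lev}(z)\ge\mathrm{lev}(x)-1\ge1$. This $z$ is learned or has a single agent, and in both cases $e(z)=\mathrm{lev}(z)-\lambda(z)$. Also $\lambda(z)\le\lambda(\sigma^W)\le\lambda(x)+1$. Hence $e(z)\ge e(x)-2$.

Lemma 2 with $\gamma=2$ gives $R\le M(M+1)$ as long as there is no gap. With Eq. 8, this proves the stated bound, and the algorithm halts because there are finitely many patterns. By Lemma 2(ii), line 8 never returns on a solvable instance. On an unsolvable instance it is the only way to halt. ∎

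### B.5 The Counterexamples

*Proof of Proposition 1.* The map is a row of cells numbered $-3,\dots,10$, with a side passage of two cells attached to cell 6.

| Agent | $a_3$ | $a_2$ | $a_1$ | $b$ | $b'$ |
|---|---|---|---|---|---|
| Start | −3 | −2 | −1 | 0 | 2 |
| Goal | 8 | 9 | 10 | 0 | 2 |

The instance is solvable: $b'$ and $b$ enter the passage, the other three agents walk to their goals, and then $b$ and $b'$ return.

Let $f_0(\pi)=c(\pi)+h^{BD}(\pi^W)$. Let $\pi^*$ be the window in which everyone waits once, after which $a_1,a_2,a_3,b$ move one cell right. We first show that $\pi^*$ is the unique minimizer of $f_0$ at the start.

No agent can reach the passage in two steps, so the order of the agents is preserved. Let $s\in\{-2,\dots,2\}$ be the displacement of $b$. Each $a_j$ pays 2 and advances by at most $s$, while $b'$ advances by at least $s-1$. An agent that starts at its goal and is displaced by $r$ contributes at least $2|r|$ to $f_0$. Relative to the all-wait window, $f_0$ therefore changes by at least
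$$-3s+2|s|+2\max(0,s-1).$$
This is $-1$ for $s=1$ and nonnegative otherwise. To attain $-1$, agent $b'$ must pay nothing and each $a_j$ must advance. Agent $b$ must pay for only one action, so it waits first, which forces each $a_j$ to wait first. The only such window is $\pi^*$.

We now show by induction that the agents remain at the start, and that every penalized pattern is a restriction of the start containing an agent other than $b'$. Under this hypothesis, the end of $\pi^*$ contains no penalized pattern.

For each final group $G$, the window $\pi^*_G$ satisfies the constraints of some open node in $G$'s tree, and that node carries no penalty. The high-level focal test of DAG-ECBS (Zhang et al. 2025, Eqs. 8 and 9) therefore gives
$$c(\pi_G)+w\,h^{BD}(\pi_G^W)\le w\,f_0(\pi_G^*).$$
Summing over the groups and using $c(\pi)\le10$ and $w<10/9$, we obtain
$$f_0(\pi)\le f_0(\pi^*)+(1-1/w)\,c(\pi)<f_0(\pi^*)+1.$$
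Since $f_0$ is integer-valued, $\pi=\pi^*$, and the executed step moves nobody.

The updates concern times 0 and 1, so they touch only restrictions of the start. A group consisting of $b'$ alone has cost and heuristic 0, and receives no penalty. This completes the induction. The same induction applies to an optimal AG with Eq. 1, which also returns $\pi^*$. ∎

*Proof of Proposition 2.* Choose integers $n$ and $S$ with
$$(w-1)(n-3)\ge2,\qquad(w-1)(S-2n^2)\ge2n^2+2.$$
Each agent $j=0,\dots,n-1$ has a private corridor with cells $0,1,2$. It starts at cell 2 and has goal 0. One further agent starts at distance $S$ from its goal in its own corridor and always moves optimally.

At step $t\ge0$, the AG moves agent $j$ from cell 2 to cell 1 if $t\equiv2j\pmod{2n}$, and moves it back at the next step. Otherwise the agent waits at cell 2. These agents never reach their goals, so it remains to check the global bound.

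Let $u$ and $v$ be the heuristic values of cells 1 and 2 for one of these agents. Initially $u=1$ and $v=2$. Under Eq. 1, each wait adds 1 to $v$, and each return to cell 2 sets $u=v+1$. A move to cell 1 changes nothing, because $v\ge u+1$ at that time. This holds before the first such move, and every later one follows $2n-2\ge2$ waits.

Hence $|u-v|\le2n$, and $v$ is 2 plus the number of waits so far. At most $t/n+2$ of the first $t$ steps are moves, so $t/2\le v\le t+2$ before step $t$.

An agent at cell 2 has optimal value at least $t/2-2n$, and its action exceeds that value by at most $2n$. At most one agent is at cell 1, and its excess is $v\le t+2$. The further agent has optimal value at least $S-t$ and no excess.

The total excess is therefore at most $t+2n^2+2$. The total optimum is at least
$$(n-1)(t/2-2n)+S-t\;\ge\;(n-3)\,t/2+S-2n^2.$$
By the choice of $n$ and $S$, the excess is at most $w-1$ times the optimum at every step. ∎
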